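\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\EB}{\mathcal E_{\mathrm{Bayes}}}
\newcommand{\Elin}{\mathsf E_{\mathrm{lin}}}
\newcommand{\Esm}{\mathsf E_{\mathrm{softmax}}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}

\title{Softmax versus Linear Attention in Single-Location Regression:\\
A Short Proof by Fitting a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-location regression, a label has to be read from one hidden token of a
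sequence. Duranthon, Marion, Boyer, Loureiro and Zdeborov\'a showed that softmax
attention attains the Bayes risk on this task, and quantified how far linear
attention stays from it. Their derivation describes the risk by seven order
parameters and minimizes it on a manifold where three of them vanish. We give a
short proof that needs neither the order parameters nor the manifold. The best
linear attention is the least-squares line that predicts, from the score of a
token, whether this token is the relevant one. One Gaussian integration by parts
shows that it is optimal among all keys and values, even with several heads. We
also replace a hardmax approximation by a two-sided bound, which shows that in the
spiked model the softmax risk has order $\nu^{-1/2}e^{-\nu/4}$ at signal strength
$\nu$.
\end{abstract}

\section{Introduction}

The attention layers of Transformers \citep{vaswani} weigh tokens with a softmax.
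Linear substitutes are cheaper to run and easier to analyze, but they do worse when
one piece of information must be retrieved from a long context \citep{shen}.
Single-location regression (SLR), introduced by \citet{marion}, is a model of
retrieval in which this loss can be computed.

The computation is due to \citet{dmblz}, hereafter DMBLZ. Their main theorem is a
separation in population risk, stated in their Propositions 4.1--4.2 and
Corollary 4.3. Softmax attention reaches the Bayes risk. When the relevant token
carries a spike of strength $\nu$, this risk is exponentially small in $\nu$,
whereas the risk of linear attention has order $1/\nu$. When the relevant token is
the one with the largest score, softmax attention has zero risk, whereas linear
attention improves on the null predictor by only $\mathcal O(\log L/L)$ on
sequences of length $L$.

The obstacle in proving this is that the risk is not convex in the key and value
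vectors. DMBLZ deal with it by reducing the number of parameters in several stages.
We avoid it by working with the predictors themselves. Both optima are then
orthogonal projections of the label, and both can be written down directly.

\paragraph{Contributions and organization.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:pop} states the
results. The whole proof is in Appendix~\ref{app:proofs}. It uses no result of
DMBLZ, and Table~\ref{tab} compares it with theirs.
\begin{itemize}
\item We obtain the minimal risk of linear attention from the regression of one
scalar variable on another (Proposition~\ref{prop:lin}). The same few lines cover
both models, all signal strengths and random sequence lengths.
\item The argument gives the unique minimizer over the whole parameter space. DMBLZ
minimize over a manifold and rely on numerical checks outside it.
\item We deduce their separation (Corollary~\ref{cor:gap}) and their result on
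variable lengths (Corollary~\ref{cor:len}). Along the way we correct two constants
(Remark~\ref{rem:const}).
\end{itemize}
Our subject is the population risk. The finite-sample formulas of DMBLZ, which they
present as non-rigorous replica predictions, are not treated here, and neither is
gradient descent.

\begin{table}[t]
\centering\small
\caption{\label{tab}The two proofs. Numbers in the middle column refer to DMBLZ.}
\medskip
\begin{tabular}{p{0.19\linewidth}p{0.45\linewidth}p{0.26\linewidth}}
\hline\hline
Step & DMBLZ & This paper\\
\hline
Softmax is optimal & Compute two risks and match them through a Nishimori identity
(App.~A.1, A.2.1) & Bayes' rule\\[3pt]
Risk of linear attention & Pass to seven parameters, restrict to four, eliminate
two, optimize the last two (Props.~4.3--4.4, App.~A.2.4, A.2.7) & A least-squares
line\\[3pt]
Optimality off the manifold & Hessian with numerically evaluated determinant,
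numerical search (App.~A.2.5--A.2.6) & One integration by parts\\[3pt]
Exponential rate & Hardmax approximation without error bound (App.~A.2.8) &
Comparison with two tokens\\
\hline\hline
\end{tabular}
\end{table}

\section{Further related work}

\paragraph{Single-location models.}
Overlaps with the hidden directions are the usual tool for these models
\citep{marion,dohmatob,dmblz,sagitova,pantea}. That the posterior of the location
is a softmax is observed in Appendix A.2.1 of DMBLZ. In a multi-head variant,
\citet[Proposition IV.2]{sagitova} prove Bayes optimality by recognizing the
posterior mean as an attention layer. Our Proposition~\ref{prop:bayes} is proved in
this way, and we claim no novelty for it. Versions of identity~\eqref{eq:iso} below
also appear in both papers. Our simplification concerns the quantitative half of
the theorem, namely the risk of linear attention and the rates.

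\paragraph{Projection arguments for linear attention.}
\citet{mahankali} find the best linear attention for in-context linear regression
by writing the risk as a constant plus a square. \citet{gabet} prove a strict gap
for the denoising of Gaussian mixtures with infinite prompts, by placing all
linear-attention networks in a vector space that misses the Bayes predictor. We use
the same general principle. What is specific here is that the projection is a
scalar regression and is realized by a single head, so that the resulting bound is
exact.

\paragraph{Gaussian tools.}
We use the formula $\E[ZF(Z)]=\E[F'(Z)]$, for $Z\sim\mathcal N(0,1)$ and $F$ a
polynomial \citep{stein}, and the usual exponential-moment argument for Gaussian
maxima \citep[Section 2.5]{blm}. The Bayes risk of the spiked model is the mean
square error of a discrete signal in Gaussian noise. It is classical that such
errors are governed at high signal by the closest pairs of signals
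\citep{lozano,alvarado}. The integral~\eqref{eq:J} is the binary case, which we
rederive.

\section{Task and data model}\label{sec:model}

\subsection{Distribution of the data}

Fix hidden directions $k^*,v^*\in\R^D$. A sample has a bounded random length
$L\geq1$ with mean $\lambda=\E L$, a location $\epsilon$ that is uniform on
$\{1,\dots,L\}$ given $L$, and tokens $X_1,\dots,X_L$ forming the rows of
$X\in\R^{L\times D}$. The \emph{scores}, the \emph{values} and the label are
\[
\chi=\frac{Xk^*}{\sqrt D}\ ,\qquad z=\frac{Xv^*}{\sqrt D}\ ,\qquad y=z_\epsilon\ .
\]
Given $(L,\epsilon)$, the density of $X$ is proportional to the standard Gaussian
density times a weight $g_\nu(\epsilon,\chi)\geq0$. The weight is invariant under
relabeling of the tokens, so the normalizing constant does not depend on
$\epsilon$. Independent centered label noise would add its variance to every risk,
and we leave it out. We write $e_\ell$ for the canonical vectors of $\R^L$ and
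$\sm(x)_\ell=e^{x_\ell}/\sum_je^{x_j}$. There are two main models.

\textbf{Spiked-SLR} has $g_\nu(\epsilon,\chi)=e^{\sqrt\nu\chi_\epsilon-\nu/2}$, with
$0\leq\nu<\infty$.

\textbf{Max-SLR} has $g_\nu(\epsilon,\chi)=L\sm(\nu\chi)_\epsilon$, with
$0\leq\nu\leq\infty$. The case $\nu=\infty$ means
$g_\infty(\epsilon,\chi)=L\one_{\epsilon=\argmax_\ell\chi_\ell}$.

Unless stated otherwise, we take
\begin{equation}\label{eq:norm}
\|k^*\|^2=\|v^*\|^2=D\ ,\qquad (k^*)^\top v^*=0\ .
\end{equation}
DMBLZ draw the directions from $\mathcal N(0,I_D)$ and compute with their
high-dimensional limit~\eqref{eq:norm} (see their Appendices A.1 and C.2). For
completeness, Appendix~\ref{app:gauss} justifies this convention. Under
\eqref{eq:norm}, the scores of spiked-SLR have law
$\mathcal N(\sqrt\nu e_\epsilon,I_L)$ given $(L,\epsilon)$. Those of max-SLR have
law $\mathcal N(0,I_L)$ given $L$ alone, because the weight averages to $1$ over
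$\epsilon$.

\subsection{Attention predictors}

For a key $k\in\R^D$, a value vector $v\in\R^D$ and an activation $\sigma$, let
\[
f_{\sigma,k,v}(X)=\sigma\Big(\frac{Xk}{\sqrt D}\Big)^{\!\top}\frac{Xv}{\sqrt D}\ .
\]
We compare $\sigma=\sm$ with the linear activation $\sigma(x)_\ell=1+x_\ell$. The
risk of a predictor $f$ is $\mathcal E(f)=\E(y-f(X))^2$, and the Bayes risk $\EB$ is
the risk of $\E[y\mid X,L]$. We set
\[
\mathsf E_\sigma=\inf_{k,v\in\R^D}\mathcal E(f_{\sigma,k,v})\ .
\]
In their Corollaries 4.3--4.4, DMBLZ restrict this infimum to the manifold
\[
\mathcal M=\{(k,v):\ k^\top v^*=v^\top k^*=k^\top v=0\}\ .
\]
Every minimizer or minimizing sequence that we exhibit has $k\in\R k^*$ and
$v\in\R v^*$, and so lies in $\mathcal M$. Our results therefore hold for both
definitions.

\section{Softmax and linear attention in population risk}\label{sec:pop}

We identify the best predictor for each activation, then compare the two risks. The
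proofs are in Appendix~\ref{app:proofs}.

\subsection{Softmax attention is the posterior mean}

Let $p_\ell=g_\nu(\ell,\chi)/\sum_{j=1}^Lg_\nu(j,\chi)$.

\begin{proposition}[DMBLZ, Propositions 4.1--4.2]\label{prop:bayes}
For any weight, $\EB=1-\E\,p_\epsilon$. Suppose moreover that
$g_\nu(\ell,\chi)/g_\nu(j,\chi)=e^{c_\nu(\chi_\ell-\chi_j)}$ for a constant $c_\nu$
and all $L,\ell,j,\chi$. Then $\Esm=\EB$, and the infimum is attained at
$(k,v)=(c_\nu k^*,v^*)$. This second assertion holds for all $k^*,v^*$, with or
without \eqref{eq:norm}.
\end{proposition}

The expectation is under the law of the data. Writing it against the standard
Gaussian law brings in a factor $g_\nu(\epsilon,\chi)$ and gives the formula of
DMBLZ. The hypothesis holds with $c_\nu=\sqrt\nu$ for spiked-SLR, and with
$c_\nu=\nu$ for max-SLR at finite $\nu$.

\subsection{Linear attention is a least-squares line}

Linear attention weighs each token without looking at the others. This suggests
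pooling the tokens of all sequences and drawing one from the pool. Let $T$ be its
score, and let $B\in\{0,1\}$ indicate whether it is relevant. Formally, the law of
$(B,T)$ is defined by
\begin{equation}\label{eq:pool}
\E\,\varphi(B,T)=\frac1\lambda\,\E\sum_{\ell=1}^L\varphi(\one_{\ell=\epsilon},\chi_\ell)
\end{equation}
for all measurable $\varphi\geq0$. In particular, $B$ is Bernoulli with mean
$1/\lambda$. The least-squares line of $B$ on $T$ is $a+bT$, where
\[
b=\frac{\cov(B,T)}{\var T}\ ,\qquad a=\E B-b\,\E T\ .
\]

\begin{proposition}\label{prop:lin}
In both models $a>0$, and $(k,v)=(\frac ba k^*,av^*)$ is the unique minimizer over
$(\R^D)^2$ of the risk of linear attention. With $\mu=\E\chi_\epsilon$,
\begin{equation}\label{eq:lin}
\Elin=\frac{\lambda(\lambda-1)}{\lambda^2+\nu(\lambda-1)}\quad\text{for spiked-SLR},
\qquad
\Elin=1-\frac{1+\mu^2}{\lambda}\quad\text{for max-SLR}.
\end{equation}
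No sum of linear attention heads has a smaller risk.
\end{proposition}

For these two models, this contains Corollary 4.2 of DMBLZ, which asserts
uniqueness on $\mathcal M$ and local minimality in the whole space. It also proves,
for linear attention, their numerical finding that the local minima outside
$\mathcal M$ are worse.

\subsection{Comparison of the two risks}

\begin{corollary}[DMBLZ, Corollary 4.3]\label{cor:gap}
Let the length $L\geq2$ be deterministic. For spiked-SLR, as $\nu\to\infty$ at
fixed $L$,
\[
\Elin=1-\frac{L+\nu(L-1)}{L^2+\nu(L-1)}\sim\frac L\nu\ ,\qquad
\Esm=\Theta\big(\nu^{-1/2}e^{-\nu/4}\big)=e^{-\nu/4+o(\nu)}\ .
\]
For max-SLR at $\nu=\infty$,
\[
\frac1L\leq1-\Elin\leq\frac{1+2\log L}{L}\ ,\qquad \Esm=0\ .
\]
\end{corollary}

The gap is thus polynomial against exponential in the signal for spiked-SLR. For
max-SLR it tends to $1$, the risk of the null predictor, as $L$ grows. For $L=1$
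both risks vanish.

\begin{remark}\label{rem:const}
DMBLZ print the equivalent $\Elin\sim\frac{L}{L-1}\frac1\nu$. Their exact formula,
which is the one above, gives $L/\nu$, and the two agree only for $L=2$. They also
state that $\Esm=e^{-c_L\nu+o(\nu)}$ for some $c_L>0$. This is correct, with
$c_L=1/4$ for every $L\geq2$, rather than the value $1/2$ reached in their
Appendix A.2.8.
\end{remark}

The effect of a variable length can be read from the same formulas. With $\Phi$ the
standard normal distribution function, put
$M(s)=\int_\R(\one_{t>0}-\Phi(t)^s)\,\mathrm dt$ for real $s\geq1$. For integer $s$,
this is the expected maximum of $s$ independent standard Gaussians.

\begin{corollary}[DMBLZ, Corollary 4.4]\label{cor:len}
For max-SLR at $\nu=\infty$,
\[
\Elin=1-\frac{1+(\E M(L))^2}{\lambda}\geq1-\frac{1+M(\lambda)^2}{\lambda}\ .
\]
At $\nu=0$, where $g_0=1$, we have $\Elin=1-1/\lambda\geq1-\E[1/L]=\Esm$, with
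equality if and only if $L$ is deterministic.
\end{corollary}

\appendix

\section{Proofs for the population risk}\label{app:proofs}

Under \eqref{eq:norm}, complete $k^*/\sqrt D$ and $v^*/\sqrt D$ to an orthonormal
basis, in which $X_\ell=(\chi_\ell,z_\ell,u_\ell)$ with $u_\ell\in\R^{D-2}$. The
weight depends on $X$ only through $\chi$. Hence, given $(L,\epsilon,\chi)$, the
entries of $z$ and $u$ are independent standard Gaussians. If $w\in\R^L$ is a
function of $(L,\chi)$, averaging $((e_\epsilon-w)^\top z)^2$ over $z$ gives
\begin{equation}\label{eq:iso}
\E(y-w^\top z)^2=\E\|e_\epsilon-w\|^2\ .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bayes}: Bayes' rule}

For any $k^*,v^*$, Bayes' rule gives $\mathbb P(\epsilon=\ell\mid X,L)=p_\ell$, so
$\E[y\mid X,L]=p^\top z$. Under the hypothesis on the weight, $p=\sm(c_\nu\chi)$, so
this conditional mean is the function $f_{\mathrm{softmax},c_\nu k^*,v^*}$. For any
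weight, under \eqref{eq:norm}, orthogonality of the conditional mean and its
residual gives $\EB=\E y^2-\E[z_\epsilon\,p^\top z]=1-\E\,p_\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:lin}: fitting a line}

Let $f^\circ(X)=\sum_\ell(a+b\chi_\ell)z_\ell$ and
$r_\ell=\one_{\ell=\epsilon}-a-b\chi_\ell$, so that $y-f^\circ=r^\top z$. In both
models $X$ has a density given $L$, and finite moments of all orders.

\paragraph{Risk of the line.}
By \eqref{eq:iso} and \eqref{eq:pool},
\[
\mathcal E(f^\circ)=\lambda\,\E(B-a-bT)^2
=\lambda\Big(V-\frac{\cov(B,T)^2}{\var T}\Big)\ ,\qquad
V=\var B=\frac{\lambda-1}{\lambda^2}\ .
\]
In spiked-SLR, $T$ is $\sqrt\nu B$ plus an independent standard Gaussian. Thus
$\cov(B,T)=\sqrt\nu V$ and $\var T=1+\nu V$, which give
\[
a=\frac1{\lambda(1+\nu V)}\ ,\qquad \mathcal E(f^\circ)=\frac{\lambda V}{1+\nu V}\ .
\]
In max-SLR, $T$ is a standard Gaussian and $\cov(B,T)=\E[BT]=\mu/\lambda$, which give
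\[
a=\frac1\lambda\ ,\qquad \mathcal E(f^\circ)=\frac{\lambda-1-\mu^2}{\lambda}\ .
\]
These are the values in \eqref{eq:lin}. Since $a>0$, the function $f^\circ$ is the
linear attention with $(k,v)=(\frac bak^*,av^*)$.

\paragraph{Optimality of the line.}
Let $f$ be a linear attention head, or a sum of such heads. Then
$f-f^\circ=\sum_\ell h(X_\ell)$ for one polynomial $h$ of degree at most two. Write
$\partial_zh$ for its derivative in the value coordinate. As $r$ does not depend on
$z$, Gaussian integration by parts in each $z_\ell$ gives
\[
\E[(y-f^\circ)(f-f^\circ)]=\E\Big[\sum_\ell r_\ell z_\ell\sum_jh(X_j)\Big]
=\E\sum_\ell r_\ell\,\partial_zh(X_\ell)\ .
\]
The function $\partial_zh$ is affine. Its average over $(z_\ell,u_\ell)$ is
therefore $\alpha+\beta\chi_\ell$, with constants $\alpha,\beta$ that depend only on
$h$. By \eqref{eq:pool}, the right-hand side equals
\[
\lambda\,\E[(B-a-bT)(\alpha+\beta T)]=0\ ,
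\]
because a least-squares residual is orthogonal to $1$ and to $T$. Hence
\[
\mathcal E(f)=\mathcal E(f^\circ)+\E(f-f^\circ)^2\geq\mathcal E(f^\circ)\ .
\]
If $f=f_{\mathrm{lin},k,v}$ achieves equality, then $f=f^\circ$ almost surely, and so
as polynomials for any length of positive probability. The terms of degree one give
$v=av^*\neq0$, and those of degree two then give $k=\frac bak^*$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}: rates}

\paragraph{Spiked-SLR.}
The claim on $\Elin$ is \eqref{eq:lin} with $\lambda=L$. For softmax, we may
condition on $\epsilon=1$ by symmetry. Proposition~\ref{prop:bayes} then reads
\[
\Esm=\E\,\psi\Big(\sum_{j=2}^Le^{U_j}\Big)\ ,\qquad \psi(t)=\frac t{1+t}\ ,\qquad
U_j=\sqrt\nu(\chi_j-\chi_1)\sim\mathcal N(-\nu,2\nu)\ .
\]
The function $\psi$ is increasing and subadditive on $[0,\infty)$. Therefore
$J\leq\Esm\leq(L-1)J$, where $J=\E\,\psi(e^{U_2})$ is the risk for two tokens.
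Expanding the square in the Gaussian density,
\begin{equation}\label{eq:J}
J=\int_\R\frac{e^t}{1+e^t}\,\frac{e^{-(t+\nu)^2/(4\nu)}}{\sqrt{4\pi\nu}}\,\mathrm dt
=\frac{e^{-\nu/4}}{\sqrt{4\pi\nu}}\int_\R\frac{e^{-t^2/(4\nu)}}{2\cosh(t/2)}\,\mathrm dt\ .
\end{equation}
By monotone convergence, the last integral tends to
$\int_\R\mathrm dt/(2\cosh(t/2))=\pi$ as $\nu\to\infty$. This proves the rate.

\paragraph{Max-SLR.}
Jensen's inequality gives
\[
e^{\mu^2}\leq\E\,e^{\mu\chi_\epsilon}\leq\E\sum_\ell e^{\mu\chi_\ell}=Le^{\mu^2/2}\ .
\]
So $0\leq\mu^2\leq2\log L$, and \eqref{eq:lin} gives both bounds on $\Elin$. At
$\nu=\infty$, the location is almost surely the unique index of the largest score,
so $\sm(t\chi)\to e_\epsilon$ as $t\to\infty$. By \eqref{eq:iso} and bounded
convergence, the softmax risk at $(k,v)=(tk^*,v^*)$ tends to $0$. \qed

\subsection{Proof of Corollary~\ref{cor:len}: variable lengths}

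At $\nu=\infty$ we have $\mu=\E M(L)\geq0$. The function $M$ is concave because
$s\mapsto\Phi(t)^s$ is convex for each $t$. Thus $0\leq\mu\leq M(\lambda)$, and
\eqref{eq:lin} gives the first claim. At $\nu=0$ we have $p_\ell=1/L$, so the two
risks follow from \eqref{eq:lin} and Proposition~\ref{prop:bayes}. Strict convexity
of $s\mapsto1/s$ gives the inequality and its equality case. \qed

\section{Gaussian hidden directions}\label{app:gauss}

This appendix is not used above. It shows that, in either model at fixed $\nu$ and
fixed law of $L$, the risks computed under \eqref{eq:norm} are the limits in
probability, as $D\to\infty$, of the risks given independent
$k^*,v^*\sim\mathcal N(0,I_D)$.

By Gram--Schmidt, $k^*=\kappa\bar k$ and $v^*=\theta\bar k+\tau\bar v$, where
$\kappa,\tau>0$ and $(\bar k,\bar v)$ satisfies \eqref{eq:norm}. The law of large
numbers gives $(\kappa,\theta,\tau)\to(1,0,1)$. The triple $(L,\epsilon,X)$ follows
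exactly the model with directions $(\bar k,\bar v)$ and signal $\kappa^2\nu$ for
spiked-SLR, or $\kappa\nu$ for max-SLR. The label $y$ differs from the label
$\bar z_\epsilon$ of that model by $\theta\bar\chi_\epsilon+(\tau-1)\bar z_\epsilon$,
which tends to $0$ in mean square.

The square root of each of $\EB$, $\Esm$ and $\Elin$ is the mean-square distance
from the label to a class of functions of $(X,L)$. It is thus $1$-Lipschitz in the
label, and changing the label changes it by $o(1)$. Finally, the expressions in
Propositions~\ref{prop:bayes} and~\ref{prop:lin} are continuous at every finite
$\nu$ by dominated convergence, and the signal $\nu=\infty$ is unaffected by
$\kappa$. This proves the claim.

\end{document}
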